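# How many permutations remove the ordering of subjects? Self-normalized inference for sparse and dense longitudinal data

Claude

*Autonomous unpublished manuscript*

## Summary

A self-normalizer built from recursive kernel estimates depends on the order of the subjects, and averaging over $T$ permutations has been proposed as a remedy. We ask how large $T$ must be before no relabelling of the subjects, chosen with knowledge of the data and the permutations, can spoil the confidence interval for the mean. For $n$ subjects and bandwidth $b$, under standard smoothness, moment and bandwidth conditions, the critical order is $D_n=nb\log n$ for sparse data and $D_n=n$ for dense data. If $T=o(D_n)$, the worst-case coverage tends to zero however the permutations are chosen. With at most polynomially many random permutations, it tends to the nominal level if and only if $T/D_n\to\infty$. For dense data with normal random effects we find its exact limit at the critical order: with $T=n$ and the customary trimming, a nominal 95% becomes 66%. For dense data with slowly vanishing trimming, an explicit list of $n+o(n)$ permutations restores the nominal level.

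**Keywords:** Dense longitudinal data; Discrepancy; Kernel smoothing; Random matrix; Self-normalization; Sparse longitudinal data.

## 1. Introduction

A longitudinal study follows many independent subjects, each measured at a few or at many times. A standard description of such data is

$$Y_{ij}=\mu(X_{ij})+\upsilon_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,n_i),\tag{1}$$

where $\upsilon_i$ is a centred random curve with covariance function $\gamma$, and the errors have mean zero and unit variance. Estimators of $\mu$ behave differently according as the $n_i$ are small or large (Li & Hsing, 2010; Zhang & Wang, 2016; Cai & Hu, 2024).

Kim & Zhao (2013) gave two intervals for $\mu(x)$ that need no decision between these cases. One is symmetric in the subjects and does not concern us here. The other adapts the recursive self-normalizer of Lobato (2001) and Shao (2010), and so depends on the order of the subjects. They therefore averaged the squared self-normalizer over $T$ random permutations, taking $T=n=200$ in their simulations.

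Does this averaging remove the ordering? Once the permutations are fixed, for example by a seed recorded in an analysis plan, the interval is still a function of the order of the rows in the data file. That order carries no information, so a conclusion ought to survive every change of it.

Work on the number of resamples, or on the reproducibility of randomized procedures, controls the Monte Carlo error for a data set that is fixed before the draws are made (Andrews & Buchinsky, 2000; Ritzwoller & Romano, 2023). It does not cover all arrangements of the data at once. Adversarial orderings have been studied for stochastic gradient descent (Shumailov et al., 2021). Designed replicates go back to McCarthy (1969), and designed orderings have recently been used in model evaluation (Fitas, 2026; Yuan & Yuan, 2026). We know of no earlier result on the coverage of a permutation-averaged interval under every labelling.

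We determine the order of $T$ that is required, and show that no design of the permutations can lower it. This order differs between sparse and dense data, so the distinction that self-normalization removes from the limit law returns in the number of permutations. For dense data we also obtain the exact loss of coverage under normal random effects, and a deterministic list that avoids the loss when the trimming vanishes slowly.

## 2. Motivation

Fix a point $x$, let $f$ be the density of the $X_{ij}$, and write $K_{ij}=K\{(X_{ij}-x)/b\}$. The estimator is

$$\hat\mu_n=\frac1{H_n}\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}Y_{ij}K_{ij},\qquad H_n=\sum_{i=1}^n\nu_i,\qquad \nu_i=\frac1{n_i}\sum_{j=1}^{n_i}K_{ij}.$$

We assume throughout Assumption 1 in the Appendix and one of the following scenarios, in which $c$ is the trimming fraction used below.

(i) *Sparse data.* The $n_i\geq1$ are independent and identically distributed with finite mean, $nb/\log n\to\infty$, $\sup_n nb^5<\infty$, and $c\in(0,1)$ is fixed.

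(ii) *Dense data.* We have $n_i\ge M_n$, $M_nb\to\infty$, $nb\to\infty$ and $\sup_n nb^4<\infty$. The fraction $c$ may vary with $n$, provided that it has a limit in $[0,1)$ and $c^2M_nb\to\infty$. Any fixed $c\in(0,1)$ is allowed.

Theorem 1 of Kim & Zhao (2013) states that

$$\{\hat\mu_n-\mu(x)-b^2\rho(x)\}/s_n\to N(0,1).\tag{2}$$

Here $\rho=(\mu''/2+\mu'f'/f)\int u^2K(u)\,du$, and

$$s_n^2=\frac{E(1/n_1)\{\gamma(x,x)+\sigma^2(x)\}\int K^2}{nbf(x)}\quad\text{(sparse)},\qquad s_n^2=\frac{\gamma(x,x)}n\quad\text{(dense)}.$$

We treat $\rho(x)$ as known; it is zero for a fourth-order kernel.

A *labelling* is a permutation $\omega$ that puts subject $i$ in row $\omega(i)$. A *list* $\Pi=(\pi_1,\ldots,\pi_T)$ consists of permutations of the rows. We call the list random if its members are independent, uniform and independent of the data. Let $\hat\mu^\omega_{rm}$ be the estimator computed from the subjects with $\pi_r\{\omega(i)\}\le m$, and put

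$$\tilde V_n^2(\omega)=\frac1{Tn^3}\sum_{r=1}^T\sum_{m=m_0}^n m^2(\hat\mu^\omega_{rm}-\hat\mu_n)^2,\qquad m_0=\max(1,\lfloor cn\rfloor).$$

Terms with a zero denominator are omitted. The interval of Kim & Zhao (2013, eq. 16) is

$$I_\omega=\hat\mu_n-b^2\rho(x)\pm z_{1-\alpha/2}\,c_1^{1/2}\,\tilde V_n(\omega),\qquad c_1=6/(1-3c^2+2c^3).$$

They left its asymptotic justification open. This is straightforward when the labelling cannot react to the list.

**Proposition 1.** *Let the list be random, with $T\to\infty$ and $\log T=O(\log n)$. If $\omega$ depends only on the data, then $c_1^{1/2}\tilde V_n(\omega)/s_n\to1$ in probability, and the coverage of $I_\omega$ tends to $1-\alpha$.*

Our concern is with all labellings together. Define

$$R_n=\min_\omega c_1^{1/2}\tilde V_n(\omega)/s_n,\qquad p_n=\mathrm{pr}\{\mu(x)\in I_\omega\text{ for every }\omega\}.$$

The intervals have a common centre, so $p_n$ is the coverage of the shortest one. By (2), if $R_n\to R$ in probability for a constant $R$, then $p_n\to2\Phi(z_{1-\alpha/2}R)-1$.

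For dense data, a relabelling rearranges $n$ comparable residuals. For sparse data only about $nb$ subjects are observed near $x$, but each can be placed in any of $n$ rows. This suggests comparing $T$ with

$$D_n=nb\log n\quad\text{(sparse)},\qquad D_n=n\quad\text{(dense)}.$$

## 3. The number of permutations for sparse and dense data

### 3·1. A lower bound for every list

**Theorem 1.** *In either scenario, if $T=o(D_n)$, then $\max_\Pi R_n\to0$ in probability. Hence $p_n\to0$ for every choice of lists.*

Below the critical order, then, reordering the rows makes the interval negligible relative to the standard error. This does not follow by counting dimensions. Even one permutation gives a quadratic form of rank about $(1-c)n$, and we may only rearrange the observed residuals. For dense data the proof rounds an extreme point of a section of the permutohedron, combining ideas of Beck & Fiala (1981) and Ageev & Sviridenko (2004). For sparse data the factor $\log n$ comes from the spread lemma behind the improved sunflower bound (Alweiss et al., 2021; Frankston et al., 2021).

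### 3·2. Random lists

**Theorem 2.** *In either scenario, let the list be random with $\log T=O(\log n)$. Then $p_n\to1-\alpha$ if and only if $T/D_n\to\infty$, and in that case $R_n\to1$ in probability.*

The sufficiency is proved by a union bound of the kind used for restricted isometries (Baraniuk et al., 2008). The necessity goes beyond Theorem 1, since it shows that no constant multiple of $D_n$ is enough.

For dense data the loss can be computed. With $c$ and $c_1$ replaced by their limits, put

$$\Delta(s)=c\cosh\{(1-c)s\}+\frac{\sinh\{(1-c)s\}}s,\qquad R^2(\kappa)=c_1\sup_{s>0}\left\{\frac{\Delta'(s)}{2s\Delta(s)}-\frac1{\kappa s^2}\right\}.\tag{3}$$

**Theorem 3.** *For dense data, let the list be random with $T/n\to\kappa\in(0,\infty)$. Then $R_n\ge R(\kappa)-o_p(1)$. If $\upsilon_i(x)$ is normally distributed, then $R_n\to R(\kappa)$ in probability and*

$$p_n\to2\Phi\{z_{1-\alpha/2}R(\kappa)\}-1.$$

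Normal random effects are therefore least favourable. The reason is that $R^2(\kappa)/c_1$ is the limiting least eigenvalue of a Gaussian matrix, and normal residuals can be rearranged to match its eigenvector. We have not determined the corresponding limit for sparse data or for other distributions.

### 3·3. A deterministic list

Let $q=2N+1$ be the least prime with $N\ge n$, so that $N/n\to1$. For $r=1,\ldots,N$, let $\pi_r$ rank the rows $j=1,\ldots,n$ by the distance from $rj$ to the nearest multiple of $q$. There are no ties.

**Theorem 4.** *For dense data with $c\to0$ and $c^2M_nb\to\infty$, this list of $T=N$ permutations satisfies*

$$\max_\omega\left|c_1^{1/2}\tilde V_n(\omega)/s_n-1\right|\to0$$

*in probability. In particular, $p_n\to1-\alpha$.*

By Theorem 1 the length of this list has the optimal order, and by Theorem 2 a random list of the same length fails.

*Remark* 1. When $2n+1$ is prime, the list is a spatially balanced Latin square: the total $\sum_r|\pi_r(j)-\pi_r(l)|$ is the same for all $j\ne l$. Such squares were constructed for these $n$ by Le Bras et al. (2012), and we claim no novelty for that case of the design. Theorem 4 adds their use for self-normalization, together with the stability needed for general $n$, trimming and unequal kernel weights.

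## 4. Numerical results

Table 1 evaluates (3) at the value $c=0{\cdot}1$ recommended by Kim & Zhao (2013). The entries are limits, not simulation results.

**Table 1.** *Limiting worst case for dense data with normal random effects and a random list.*

| $\kappa=\lim T/n$ | 0·1 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| Approximate maximizer $s$ in (3) | 45 | 6·1 | 4·0 | 2·05 | 1·03 |
| Relative length $R(\kappa)$ | 0·18 | 0·49 | 0·60 | 0·81 | 0·94 |
| Coverage at nominal 95% | 27% | 66% | 76% | 89% | 93% |

With as many permutations as subjects, the order of the rows can halve the interval. When $c\to0$ we have $R(1)\approx0{\cdot}50$, so a random list of length $n$ guarantees 67%, whereas the list in Theorem 4 guarantees 95%. These figures are consistent with the good coverage reported by Kim & Zhao (2013), whose simulations involve no search over labellings.

## Appendix: Regularity conditions and proofs

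**Assumption 1.** These are the conditions of Kim & Zhao (2013).

(a) The kernel $K$ is symmetric and integrates to one. Its support, its values and its derivative are bounded.

(b) Each of the families $\{\upsilon_i\}$, $\{X_{ij}\}$ and $\{\varepsilon_{ij}\}$ is independent and identically distributed. They are independent of one another and of the $n_i$.

(c) Near $x$, the functions $f$ and $\mu$ have two continuous derivatives, $\sigma^2$ has one, and $E|\upsilon_i(\cdot)+\sigma(\cdot)\varepsilon_{ij}|^4$ is finite and continuous. Near $(x,x)$, $\gamma$ has continuous first derivatives.

(d) The numbers $f(x)$, $\gamma(x,x)$ and $\sigma^2(x)$ are positive.

### A·1. Preliminaries

Constants $C$ are nonrandom and may change from line to line. Put

$$\hat\xi_i=n_i^{-1}\sum_j(Y_{ij}-\hat\mu_n)K_{ij},\qquad e=\hat\xi/\|\hat\xi\|,\qquad w_i=\nu_i/H_n.$$

Then $\sum e_i=0$, $\|e\|=1$ and $\sum w_i=1$. Let $k=n$ for dense data, and $k=\lceil C_0nb\rceil$ for sparse data, where $C_0$ is a large constant.

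**Lemma 1.** *We have $\|\hat\xi\|/(|H_n|s_n)\to1$ in probability and, for each $t\ge1$,*

$$\sum_i(|e_i|-tk^{-1/2})_+^2\le C/t^2+o_p(1).\tag{A1}$$

*For sparse data, with probability tending to one, $\max|w_i|\le C/k$ and $e_i=w_i=0$ outside a set of $k$ subjects. For dense data, $\sum|w_i-1/n|=o_p(c)$ and $\sum[e_i-\{n\gamma(x,x)\}^{-1/2}\upsilon_i(x)]^2=o_p(1)$.*

*Proof.* Write $\xi_i=n_i^{-1}\sum_j\{\upsilon_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}\}K_{ij}$ and $\bar\nu_i=n_i^{-1}\sum_j|K_{ij}|$. By (2), $|\hat\xi_i-\xi_i|\le o_p(1)\bar\nu_i$ uniformly in $i$. Also $H_n=nbf(x)\{1+o_p(1)\}$. The square root of the left side of (A1) is the distance from $e$ to a cube, so it is 1-Lipschitz in $e$.

For sparse data, $\bar\nu_i$ is bounded, and is nonzero with probability $O(b)$. This gives the claims about $w$ and the support, and shows that $\|\hat\xi-\xi\|^2=o_p(nb)$. Moreover $E\xi_i^2\sim nb^2f^2(x)s_n^2$, and $E\xi_i^4=O(b)$ by Jensen's inequality. Chebyshev's inequality gives $\|\xi\|^2/(nE\xi_1^2)\to1$ and $(nb)^{-1}\sum(|\xi_i|-t)_+^2\le C/t^2+o_p(1)$. The remaining claims follow.

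For dense data, the $\nu_i$ have a common mean asymptotic to $bf(x)$, and variances $O(b/M_n)$. Hence $\sum|w_i-1/n|=O_p\{(M_nb)^{-1/2}\}=o_p(c)$. Uniformly in $i$,

$$E\bar\nu_i^2=O(b^2),\qquad E\xi_i^2\sim b^2f^2(x)\gamma(x,x),\qquad E\{\xi_i\upsilon_i(x)\}\sim bf(x)\gamma(x,x).$$

Thus $\sum[\hat\xi_i/\{bf(x)\}-\upsilon_i(x)]^2=o_p(n)$. The law of large numbers and $E\upsilon_i^4(x)<\infty$ complete the proof. □

Every subsequence has a further subsequence along which the conclusions of Lemma 1 hold almost surely, for all integers $t$. We may therefore condition on the data and treat $e$ and $w$ as deterministic sequences with these properties. By (A1), $\max|e_i|\to0$.

Let $e^\omega$ be the vector with $e_i$ in row $\omega(i)$, and define $w^\omega$ similarly. For $u\in\mathbb R^n$ put

$$S_{\pi m}(u)=\sum_ju_j[1\{\pi(j)\le m\}-m/n],\qquad Q_\pi(u)=\frac1n\sum_{m=m_0}^nS_{\pi m}^2(u),\qquad L(u)=\frac1T\sum_rQ_{\pi_r}(u).$$

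The estimator from a set $A$ of subjects differs from $\hat\mu_n$ by $\sum_A\hat\xi_i/\sum_A\nu_i$. Hence, uniformly in $\omega$ and $\Pi$,

$$\frac{\tilde V_n^2(\omega)}{s_n^2}=\frac{1+o(1)}{Tn}\sum_{r=1}^T\sum_{m=m_0}^n\left\{\frac{S_{\pi_rm}(e^\omega)}{1+(n/m)S_{\pi_rm}(w^\omega)}\right\}^2.\tag{A2}$$

Call a sequence of labellings *balanced* if $\max_{r,m}|S_{\pi_rm}(w^\omega)|=o(c)$. For such labellings, (A2) equals $\{1+o(1)\}L(e^\omega)$. For dense data all labellings are balanced, uniformly in $\omega$ and $\Pi$, by Lemma 1.

For a uniform permutation $\pi$ and all $u$, $m$ and $t$,

$$E\exp\{tS_{\pi m}(u)\}\le\exp(t^2\|u\|^2).\tag{A3}$$

To prove this, centre $u$ and assume $m\le n/2$, passing to the complement otherwise. Consider $\sum_{h\le m}(u_{\pi^{-1}(h)}-u_{\pi^{-1}(m+h)})$. Its law is unchanged by independent swaps within pairs, so it satisfies (A3). Its conditional mean given the first $m$ rows drawn is $nS_{\pi m}(u)/(n-m)$, and Jensen's inequality gives the claim.

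It follows that $\mathrm{pr}\{|S_{\pi m}(u)|>t\}\le2\exp\{-t^2/(4\|u\|^2)\}$, and that $E\exp\{Q_\pi(u)/8\}\le2^{1/2}$ for unit vectors $u$. For sparse data put $\delta_n=(k^{-1}\log n)^{1/4}\to0$. Since $\|w\|^2\le C/k$,

$$\mathrm{pr}\{\max_m|S_{\pi m}(w^\omega)|>\delta_n\}\le2n\exp\{-(k\log n)^{1/2}/C\},\tag{A4}$$

which is smaller than any negative power of $n$.

We also use the functional central limit theorem for sampling without replacement. Let $u^1,\ldots,u^h$ be rearrangements of $e$ whose Gram matrix converges. The processes $S_{\pi\lfloor nt\rfloor}(u^a)$ then converge jointly to Brownian bridges with that limit as their correlation matrix. Tightness is part of Theorem 24.1 of Billingsley (1968). The joint finite-dimensional limits follow from Hoeffding (1951) and the Cramér–Wold device, because $\max|e_i|\to0$.

*Proof of Proposition* 1. The variable $L(e^\omega)$ is an average of $T$ independent terms with bounded second moments and mean

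$$\frac1n\sum_{m=m_0}^n\frac{m(n-m)}{n(n-1)}=\frac1{c_1}+o(1).\tag{A5}$$

For sparse data, (A4) and a union bound over $r$ show that $\omega$ is balanced with probability tending to one. Now apply (A2) and (2). □

### A·2. Proof of Theorem 1

Regard $a_j(r,m)=1\{\pi_r(j)\le m\}-m/n$ as a vector, with squared norm $(Tn)^{-1}\sum_r\sum_{m\ge m_0}a_j^2(r,m)$. Then

$$L(u)=\Big\|\sum_j u_ja_j\Big\|^2=u^{\rm T}\Gamma u,$$

where $\Gamma$ is the Gram matrix of the $a_j$. We have $\sum a_j=0$, $\|a_j\|\le1$ and $\|a_j-a_l\|\le1$.

For $J\le n$, cut $\{m_0,\ldots,n\}$ into at most $J$ runs of at most $\lceil n/J\rceil$ consecutive integers. Let $P$ be the projection onto functions that, for each $r$, are constant on each run. For each $r$, the function $a_j(r,\cdot)$ varies by at most $1/J$ on every run but one, and by at most 1 on that run. Hence, for every list,

$$\operatorname{rank}P\le TJ,\qquad\|(I-P)a_j\|^2\le3/J.\tag{A6}$$

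**Lemma 2.** *Let $\eta_1\ge\cdots\ge\eta_n$ be the eigenvalues of $\Gamma$. For $1\le d<n$,*

$$\min_\omega L(e^\omega)\le\eta_{d+1}+\tfrac12\max_{|A|\le2d}\sum_{i\in A}e_i^2.$$

*Proof.* By continuity we may assume that the $e_i$ are distinct. The convex hull of the $e^\omega$ is a permutohedron and contains the origin. Its faces of dimension $n-h$ correspond to ordered partitions of the rows into $h$ parts. Such a face is the product of the permutohedra obtained by allotting the sorted entries of $e$ to the successive parts (Postnikov, 2009, §2).

Intersect the polytope with the orthogonal complement of the leading $d$ eigenvectors of $\Gamma$, and let $y$ be an extreme point of the intersection. Then $L(y)\le\eta_{d+1}$, and $y$ is in the relative interior of a face of dimension at most $d$. The parts of that face that are not singletons cover at most $2d$ rows, so

$$1-\|y\|^2\le\max_{|A|\le2d}\sum_{i\in A}e_i^2.$$

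If rows $j$ and $l$ are in the same part, we can transfer mass between them in either direction while staying in the face. The function $L(u)-\|u\|^2/2$ is concave along this line, because $\|a_j-a_l\|\le1$. At one endpoint of the segment it is therefore no larger, and that endpoint lies in a face of lower dimension. Repeating this step, we reach a vertex $e^\omega$ with $L(e^\omega)-1/2\le L(y)-\|y\|^2/2$. □

*Dense case.* By (A6), $\Gamma$ is the sum of two nonnegative definite matrices, one of rank at most $TJ$ and one of trace at most $3n/J$. Take $J=\lceil(n/T)^{3/4}\rceil$ and $d=2TJ=o(n)$. Weyl's inequality gives

$$\eta_{d+1}\le3n/(TJ^2)\le3(T/n)^{1/2}\to0.$$

By (A1), the sum of the $2d$ largest $e_i^2$ is at most $4dt^2/n+C/t^2+o(1)$ for each fixed $t$, so it tends to zero. Lemma 2 and (A2) give the result, uniformly in the list.

*Sparse case.* A family $\mathcal G$ of $\ell$-element subsets of $\{1,\ldots,n\}$ is called $\theta$-spread if every set $A$ is contained in at most $\theta^{-|A|}|\mathcal G|$ of its members. We use Theorem 1.6 of Frankston et al. (2021): for an absolute constant $C$, a uniformly random set of size at least $Cn\theta^{-1}\log\ell$ contains a member of such a family with probability tending to one as $\ell\to\infty$.

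Fix an integer $B\ge2$, and put $s=\lceil2k/B\rceil$ and $J=B^2$. For a set $A$ of rows write $a(A)=\sum_{j\in A}a_j$. We first find $B$ disjoint sets with nearly equal sums.

Call an $s$-element set $A$ regular if

$$\|a(A)\|^2\le4s,\qquad\|(I-P)a(A)\|^2\le12s/B^2,\qquad\max_{r,m}|a(A)(r,m)|\le\delta_ns.$$

For uniform $A$, the first two quantities have means at most $s$ and $3s/B^2$. The third condition fails with probability $o(1)$, by (A3). So at least a third of all $s$-element sets are regular for large $n$.

The ball of radius $2s^{1/2}$ in the range of $P$ is covered by $(1+4B)^{TJ}$ balls of radius $s^{1/2}/B$. Hence there are a constant $C_B$ and a family $\mathcal F$ of regular sets such that

$$|\mathcal F|\ge e^{-C_BT}\binom ns,\qquad\|a(A)-a(A')\|\le9s^{1/2}/B\quad(A,A'\in\mathcal F).\tag{A7}$$

Let $\theta=(n/s)^{1/2}$. Since $b=O(n^{-1/5})$, we have $\theta\ge n^{1/12}$ for large $n$. Choose an inclusion-maximal set $A_0$ that lies in at least $\theta^{-|A_0|}|\mathcal F|$ members of $\mathcal F$. By maximality,

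$$\mathcal G=\{A\setminus A_0:A_0\subset A\in\mathcal F\}$$

is $\theta$-spread. At most $\theta^{-2|A_0|}\binom ns$ sets of size $s$ contain $A_0$. Therefore $\theta^{|A_0|}\le e^{C_BT}$, and $|A_0|=O(T/\log n)=o(k)$.

Draw $B$ disjoint random sets of $\lfloor n/B\rfloor$ rows. By the spread theorem, with positive probability each contains a member of $\mathcal G$. We obtain disjoint sets $A_1,\ldots,A_B$ of common size $s'=s-|A_0|\sim s$. Their sums satisfy the second inequality in (A7), since $a(A_0)$ cancels, and $\max_{r,m}|a(A_l)(r,m)|=o(k)$.

For large $n$ we have $k\le Bs'\le3k$. Take $Bs'$ subjects, including all those with $e_i$ or $w_i$ nonzero. Sort them by $e_i$ and cut them into $B$ consecutive blocks of size $s'$, with block means $\bar e_l$ and $\bar w_l$. Then $\sum\bar e_l=0$, $s'\sum\bar e_l^2\le1$ and $s'\sum\bar w_l=1$.

If the $e_i$ are clipped at $\pm tk^{-1/2}$, the ranges of the blocks add up to at most $2tk^{-1/2}$. The clipped values thus have within-block sum of squares at most $12t^2/B$. Taking $t$ of order $B^{1/4}$ in (A1) shows that the within-block sum of squares of $e$ is at most $CB^{-1/2}+o(1)$.

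Assign block $l$ to the rows $A_l$ by a uniform random bijection, independently over $l$, and place the other subjects arbitrarily. The vector $\sum_i e_ia_{\omega(i)}$ has mean

$$\sum_l\bar e_l\,a(A_l)=\sum_l\bar e_l\{a(A_l)-a(A_1)\},$$

whose squared norm is at most $(B/s')(81s/B^2)$. Its total variance is at most twice the within-block sum of squares. Hence $EL(e^\omega)\le CB^{-1/2}+o(1)$, with $C$ independent of $B$.

Finally, $ES_{\pi_rm}(w^\omega)=\sum_l\bar w_l\,a(A_l)(r,m)=o(1)$ uniformly in $r$ and $m$. Apply (A3) within each block, and take a union bound over blocks, $r$ and $m$. As in (A4), $\omega$ is balanced with probability tending to one. By Markov's inequality, some balanced labelling has $L(e^\omega)\le CB^{-1/2}+o(1)$. All bounds are uniform in the list, and $B$ is arbitrary. □

### A·3. Proofs of Theorems 2 and 3

For a random list, the exponential moment bound on $Q_\pi$, Bernstein's inequality and a $1/4$-net of the unit sphere with at most $9^n$ points give

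$$\|\Gamma-E\Gamma\|=O_p\{(n/T)^{1/2}+n/T\}.\tag{A8}$$

*Sufficiency in Theorem* 2. Proposition 1 gives $R_n\le1+o_p(1)$. For dense data the matching lower bound follows from (A5) and (A8).

For sparse data, fix $\omega$. Apart from the factor $1+o(1)$, $c_1$ times (A2) is an average of $T$ independent nonnegative variables $Z_r$, whose common law does not depend on $\omega$. By (A4) and the functional central limit theorem, $Z_r$ converges in law to $c_1\int_c^1\beta^2(t)\,dt$, where $\beta$ is a Brownian bridge. This limit has mean one.

Given $\epsilon>0$, choose $t$ with $E\min(Z_r,t)\ge1-\epsilon$ for large $n$. By Hoeffding's inequality, the average falls below $1-2\epsilon$ with probability at most $\exp(-2\epsilon^2T/t^2)$. The average depends on $\omega$ only through the rows of $k$ subjects, for which there are at most $n^k$ choices. Since $k\log n=o(T)$, a union bound finishes the proof. □

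At the critical order we compare with a Gaussian model. From now on in this subsection, $c$ and $c_1$ in that model denote their limits. Let $\beta_{rj}$ be independent Brownian bridges, and put

$$Q_r^*(u)=\int_c^1\Big\{\sum_ju_j\beta_{rj}(t)\Big\}^2dt,\qquad L^*(u)=\frac1T\sum_rQ_r^*(u)=u^{\rm T}\Gamma^*u.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the bridge covariance on $[c,1]$, so that $\sum\lambda_h=1/c_1$. The Karhunen–Loève expansion gives

$$\Gamma^*=T^{-1}\sum_h\lambda_hG_h^{\rm T}G_h,\tag{A9}$$

with independent $T\times n$ standard Gaussian matrices $G_h$. The next proof is a Lindeberg exchange for a free energy, in the manner of Montanari & Saeed (2022).

**Lemma 3.** *For a random list with $T\asymp D_n$, we have $R_n^2\le c_1\min_\omega L^*(e^\omega)+o_p(1)$. For dense data the two sides differ by $o_p(1)$.*

*Proof.* For dense data let $\ell_r(\omega)=Q_{\pi_r}(e^\omega)$. For sparse data, add to this a penalty $T^2$ when $\max_m|S_{\pi_rm}(w^\omega)|>\delta_n$. By (A3) and (A4), $E\ell_r^2(\omega)\le C$, and the penalty is incurred with probability $o(1)$, uniformly in $\omega$.

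For sparse data let $\mathcal N$ contain one labelling for each placement of the $k$ subjects in Lemma 1. For dense data let $\mathcal N$ index an $\epsilon$-net of $\{e^\omega\}$ of size at most $(3/\epsilon)^n$. In that case $\|\Gamma\|$ and $\|\Gamma^*\|$ are $O_p(1)$, by (A8) and (A9), so restriction to $\mathcal N$ changes either minimum by $\epsilon\,O_p(1)$. In both cases $\log|\mathcal N|=O(T)$.

For $\theta>0$ define

$$F=-\frac1{\theta T}\log\sum_{\omega\in\mathcal N}\exp\Big\{-\theta\sum_r\ell_r(\omega)\Big\},$$

and define $F^*$ likewise with $Q_r^*(e^\omega)$. Each is within $\log|\mathcal N|/(\theta T)$ of the corresponding minimum average loss over $\mathcal N$.

Deleting the $r$th term lowers $F$ by $-(\theta T)^{-1}\log\langle e^{-\theta\ell_r}\rangle$. Here $\langle\cdot\rangle$ is the average under a probability measure on $\mathcal N$ that is independent of $\ell_r$. By Jensen's inequality,

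$$0\le-\log\langle e^{-\theta\ell_r}\rangle\le\theta\langle\ell_r\rangle.\tag{A10}$$

The Efron–Stein inequality therefore gives $\operatorname{var}(F)=O(1/T)$, and the same holds for $F^*$.

To show that $EF-EF^*\to0$, replace the $T$ terms one at a time. It suffices to prove that

$$E\log\langle e^{-\theta\ell_r}\rangle-E\log\langle e^{-\theta Q_r^*}\rangle\to0$$

uniformly over nonrandom probability measures on $\mathcal N$. By (A10), both logarithms have bounded second moments. We can thus replace $\log y$ by $\log\max(y,\delta)$, and then by a polynomial on $[0,1]$, with uniformly small error.

The $h$th moment of $\langle e^{-\theta\ell_r}\rangle$ is an average of terms $E\exp\{-\theta\sum_{a\le h}\ell_r(\omega_a)\}$. Each differs from its Gaussian counterpart by $o(1)$, uniformly in $\omega_1,\ldots,\omega_h$. Indeed, from any sequence of such labellings we can extract a subsequence along which the Gram matrix of the $e^{\omega_a}$ converges, and then apply the functional central limit theorem.

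Thus $F-F^*\to0$ in probability. Letting $\theta\to\infty$ and then $\epsilon\to0$ gives

$$\min_\omega T^{-1}\sum_r\ell_r(\omega)-\min_\omega L^*(e^\omega)=o_p(1).$$

Both minima are $O_p(1)$, while a single penalty would contribute $T$. So the minimizing labelling is balanced with probability tending to one, and (A2) completes the proof. □

*Necessity in Theorem* 2. Suppose that $T/D_n\to\kappa<\infty$ along a subsequence. If $\kappa=0$, apply Theorem 1. Otherwise, by Lemma 3 and (2), it suffices to show that $\min_\omega L^*(e^\omega)\le1/c_1-\delta+o_p(1)$ for a nonrandom $\delta>0$.

By (A1) and $\|e\|=1$, we have $\|e\|_1\ge k^{1/2}/C$, and the positive and negative entries each carry half of this mass. Entries smaller than $ak^{-1/2}$ or larger than $a^{-1}k^{-1/2}$ in absolute value carry at most $2ak^{1/2}$ in total. Hence, for a small constant $a>0$, at least $a^2k$ subjects have $k^{1/2}e_i\in[a,1/a]$, and at least as many have $-k^{1/2}e_i\in[a,1/a]$.

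For a small fixed $\epsilon$, set aside $h=\lfloor\epsilon k\rfloor$ subjects of each kind. Their sum of squares $\zeta$ is at most $2\epsilon/a^2\le1/2$. Put the remaining $k-2h$ of the $k$ subjects in fixed rows.

Write $L^*(u)=\|\sum u_jg_j\|^2$. The $g_j$ are independent Gaussian vectors whose covariance operator $\Sigma$ has eigenvalues $\lambda_l/T$, each repeated $T$ times. Let $y=\sum e_ig_{\omega(i)}$, the sum being over the subjects already placed, and let $\varsigma^2=\langle y,\Sigma y\rangle$. By the law of large numbers,

$$\|y\|^2=(1-\zeta)/c_1+o_p(1),\qquad T\varsigma^2=(1-\zeta)\sum\lambda_l^2+o_p(1).$$

Given $y$, the variables $Z_j=\langle g_j,y\rangle$ for the $n-k+2h$ free rows are independent $N(0,\varsigma^2)$. Put the $h$ positive subjects in the free rows with the smallest $Z_j$, and the $h$ negative subjects in those with the largest. Let $t=-\sum e_iZ_{\omega(i)}$, summed over these $2h$ subjects.

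For dense data all $2h$ free rows are used. The sum of their $|Z_j|$ is of exact order $h\varsigma$, and the terms with the wrong sign contribute $o_p(h\varsigma)$. For sparse data, $h=O(n^{4/5})$, so every selected $Z_j$ has the required sign and is of exact order $\varsigma(\log n)^{1/2}$. In both cases $t$ is of exact order $\epsilon(D_n/T)^{1/2}$. Thus $\epsilon/C\le t\le C\epsilon$ with probability tending to one, where $C$ does not depend on $\epsilon$.

For a free row, write $g_j=Z_jv+g_j'$ with $v=\Sigma y/\varsigma^2$. Given $y$, the vector $g_j'$ is independent of $Z_j$ and has covariance at most $\Sigma$. Also $\|v\|^2\le\lambda_1/(T\varsigma^2)\le C$ with probability tending to one. The $2h$ subjects therefore contribute a vector $y'=-tv+y''$, where $\|y''\|^2\le\zeta/c_1+o_p(1)$. Since $\langle y,y'\rangle=-t$,

$$L^*(e^\omega)=\|y\|^2-2t+\|y'\|^2\le1/c_1-2\epsilon/C+C\epsilon^{3/2}+o_p(1).$$

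A sufficiently small $\epsilon$ gives the required $\delta$. □

*Proof of Theorem* 3. Fix $H$ with $H\kappa>1$. The least eigenvalue of $T^{-1}\sum_{h\le H}\lambda_hG_h^{\rm T}G_h$ converges in probability to

$$\sup_{z>0}\Big\{\sum_{h\le H}\frac{\lambda_h}{1+\lambda_hz/\kappa}-\frac1z\Big\}.$$

This number is the left endpoint of the support of the limiting spectral distribution (Silverstein & Choi, 1995). The eigenvalues stay away from zero (Silverstein, 1985), and eventually none lies in any fixed closed interval strictly between zero and that endpoint (Bai & Silverstein, 1998).

The terms with $h>H$ in (A9) have expected norm at most $C\sum_{h>H}\lambda_h$, and they change the supremum by at most $\sum_{h>H}\lambda_h$. Letting $H\to\infty$ and putting $z=\kappa s^2$, we obtain

$$\lambda_{\min}(\Gamma^*)\to\sup_{s>0}\Big\{\sum_h\frac{\lambda_h}{1+\lambda_hs^2}-\frac1{\kappa s^2}\Big\}.$$

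The eigenfunctions of the bridge covariance on $[c,1]$ solve $\lambda\phi''=-\phi$ with $\phi(1)=0$ and $\phi(c)=c\phi'(c)$. The zeros of $\Delta$, as a function of $s^2$, are therefore the points $-1/\lambda_h$, and they are simple. Since $\Delta(0)=1$, Hadamard's factorization gives $\Delta(s)=\prod_h(1+\lambda_hs^2)$. The limit above is thus $R^2(\kappa)/c_1$. The first assertion follows from Lemma 3 and $L^*(e^\omega)\ge\lambda_{\min}(\Gamma^*)$.

The law of $\Gamma^*$ is orthogonally invariant, so a unit eigenvector $v$ for its least eigenvalue can be chosen uniformly distributed on the sphere. The empirical distribution of the $n^{1/2}v_j$ then tends to $N(0,1)$ in the quadratic Wasserstein distance. If $\upsilon_i(x)$ is normal, so does that of the $n^{1/2}e_i$, by Lemma 1. Matching ranks gives a labelling with $\|e^\omega-v\|=o_p(1)$. As $\|\Gamma^*\|=O_p(1)$, this labelling has $L^*(e^\omega)=\lambda_{\min}(\Gamma^*)+o_p(1)$, and Lemma 3 gives the second assertion. □

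### A·4. Proof of Theorem 4

All labellings are balanced, so it suffices to show that $L(u)\to1/6$ uniformly over unit vectors $u$ whose entries sum to zero.

Pad $u$ with $N-n$ zeros, and extend it to an even function on the integers modulo $q$ with $u(0)=0$. Its Fourier transform $\hat u(h)=\sum_ju(j)e^{2\pi{\rm i}hj/q}$ is real and even, with $\hat u(0)=0$ and $\sum_{h=1}^N\hat u^2(h)=q$.

Let $S_{rm}$ be the sum of the first $m$ padded entries in the $r$th ordering. It is half the sum of $u(r^{-1}j)$ over $|j|\le m$, with the inverse taken modulo $q$. The formula for the Dirichlet kernel gives

$$S_{rm}=\sum_{h=1}^N\frac{\hat u(hr)\,\phi_h(m)}{q\sin(\pi h/q)},\qquad\phi_h(m)=\sin\{\pi h(2m+1)/q\}.$$

The $\phi_h$ are orthogonal on $\{0,\ldots,N\}$, with squared norm $q/4$. Since $q$ is prime, $\sum_{r=1}^N\hat u^2(hr)=q$ for each $h$. Hence

$$\frac1{N^2}\sum_{r,m}S_{rm}^2=\frac1{4N^2}\sum_{h=1}^N\frac1{\sin^2(\pi h/q)}=\frac{q^2-1}{24N^2}=\frac{N+1}{6N}.\tag{A11}$$

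To obtain $NnL(u)$ from $\sum_{r,m}S_{rm}^2$, we delete for each $r$ the repeated partial sums created by the padding, and those removed by the trimming. The deleted indices form a set $A_r$ with $|A_r|\le\delta N$, where $\delta=(N-n+m_0)/N\to0$.

Split the expansion of $S_{rm}$ at $h=H$, and use $q\sin(\pi h/q)\ge2h$ and $q\le3N$. Bound the terms with $h\le H$ by $|\phi_h|\le1$ and the triangle inequality, and the remaining terms by orthogonality. This gives

$$\Big(\frac1{N^2}\sum_r\sum_{m\in A_r}S_{rm}^2\Big)^{1/2}\le\delta^{1/2}(1+\log H)+H^{-1/2}.$$

Let $n\to\infty$ and then $H\to\infty$. The deleted terms are negligible uniformly in $u$, and (A11) with $N/n\to1$ completes the proof. □
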